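# Maximum Entropy Learns Large Thurstone Models from Triples, and from Pairs Only in the Mallows Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to aggregate partial preferences is to fit the distribution over permutations of largest entropy that agrees with the data. We ask when this distribution describes the population that produced the data. We consider random utility models on $n$ items as $n\to\infty$. The noise is analytic and sufficiently regular; Gaussian, Gumbel, logistic and Cauchy noise all qualify. Items have bounded, unobserved attributes whose limiting distribution has a support with nonempty interior. Errors are averaged over items or menus.

For Thurstone models with atomless skill distributions, the fit to pairwise comparisons has asymptotically correct top-$k$ scores *if and only if* the noise is logistic and the skills are uniform on an interval. This case is asymptotically the Mallows model. Logit and probit are never recovered. Once best-of-three choices are added, the fit recovers the top-$k$ scores and the choice probabilities on menus of every fixed size, for all the Thurstone models above. The same holds for finite mixtures with linear, pairwise non-parallel tastes. Menus of size five suffice for any bounded distribution of linear tastes that share a quality coefficient. The fit uses no knowledge of the noise, attributes or tastes, and any superlinear number of anonymous choices is enough. We do not bound convergence rates or running time.

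**Keywords:** Ranking, Maximum Entropy, Random Utility, Identification

## 1. INTRODUCTION

Users rarely rank a whole catalog. They pick one of two or three items and leave. The questions we want to answer concern complete rankings: how many users have an item in their top tenth, or what they would pick from a menu of twenty.

Ammar and Shah [1] proposed a way to close this gap. They regard the data as marginals of a distribution over permutations and select the consistent distribution of maximum entropy (max-ent). The top-$k$ score of an item is then its probability of being among the first $k$. They validate their simplest ranking rule against Thurstone models, but give no such guarantee for the max-ent distribution. This leaves the basic question about the method open: *when are its predictions true?*

We show that the answer turns on the size of the menus offered to users. Table 1 summarizes our results, under the assumptions of Section 2.

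| Population | Max-ent is accurate with menus of size at most | Every consistent distribution is accurate with menus of size at most |
|---|---|---|
| Thurstone | 3 (optimal) | 4 (optimal) |
| Latent class | 3 | 5 |
| Random coefficient | 5 | 7 |

Table 1: Sufficient menu sizes. "Optimal" means that smaller menus fail for some model in the family.

**Related Work.** The closest results identify a model *within an assumed family*. Yellott [16] showed that triples single out Gumbel noise among Thurstone models, while pairs do not. Cherapanamjeri et al. [3] learn correlated probit models from best-of-three data and show that pairs are insufficient. Mixtures of two logit models are treated in [5, 17], and random coefficient logit with observed attributes in [8]. Our fit ranges over all distributions on permutations, so these results do not apply to it.

In the nonparametric setting, Jagabathula and Shah [10] and Farias, Jagabathula and Shah [7] recover distributions of small support. Our models have full support. For arbitrary distributions, Chierichetti et al. [4] show that menus of size about $\sqrt n$ are needed to predict choices on every menu.

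The max-ent family for pairs is due to Babington Smith [2], and it contains the Mallows model [13]. Starr [15] found the limit shape of the Mallows model. Kenyon et al. [11] study entropy maximization under finitely many pattern densities, and our entropy calculation in the Mallows case is a version of theirs. Forcing a limit object by small patterns is the subject of [9].

Two other ideas are borrowed. We write entropy as a mixture of quadratic problems and analyze the equality case, in the spirit of Kosaki [12] and Petz [14]. Theorem 2(a) adapts the flat extension argument for moment problems [6].

**Our contributions.** The main result is that these random utility models asymptotically maximize entropy among all distributions with the same choices on small menus, and that every maximizer makes the same predictions. The reason is that choices from triples determine the errors of certain least-squares predictors, and these errors control entropy.

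For pairs we give a complete classification. There is a large family of perturbations that leave every comparison unchanged. If none of them increases entropy, the noise and the skills satisfy a functional equation, which we solve.

## 2. MODEL AND PROBLEM STATEMENT

**Model.** For each $n$, the items have attributes $x_1,\dots,x_n$ in a compact set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Their empirical distribution converges weakly to a distribution $\rho$ with support $\mathcal X$.

A user draws a taste $\omega\in\mathbb R^d$ from a compactly supported distribution. The user then ranks the items by decreasing utility $\langle\omega,x_i\rangle+Z_i$. The $Z_i$ are i.i.d., independent of $\omega$, with density $f$ and distribution function $F$. Let $\sigma(i)$ be the position of item $i$, and let $\mu_n$ be the law of $\sigma$. We consider three families.

- *Thurstone:* $d=1$ and $\omega=1$. The attribute is called the skill.
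- *Latent class:* $\omega$ takes finitely many nonzero values, no two of them linearly dependent. This includes the Thurstone family.
- *Random coefficient:* the first coordinate of $\omega$ equals 1, and the law of $\omega$ is otherwise arbitrary.

We make two assumptions on the noise.

**(N1)** The density $f$ is continuous and positive, and for every $R$,
$$\int f(z)\sup_{|h|\le R}|\log f(z+h)-\log f(z)|\,dz<\infty .$$

**(N2)** The function $F$ extends to a bounded analytic function on a strip around $\mathbb R$. The Fourier transform $\hat f(\xi)=\int e^{i\xi z}f(z)\,dz$ has no real zero.

Gaussian, Gumbel, logistic and Cauchy noise satisfy both. With Gumbel noise, the three families are multinomial logit, latent class logit and mixed logit models.

**Data.** For a distribution $\nu$ on permutations, let $c^s_\nu(i_1,\dots,i_s)$ be the probability that $i_1$ is ranked above $i_2,\dots,i_s$. Set it to zero if two indices coincide. Thus $c^2_\nu$ is the comparison data of [1]. For an array $D$ on $[n]^s$, define
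$$\|D\|_\square=n^{-s}\max_{A_1,\dots,A_s\subseteq[n]}\Big|\sum_{A_1\times\dots\times A_s}D\Big| .$$
A sequence $\nu_n$ *matches menus of size $r$* if $\|c^s_{\nu_n}-c^s_{\mu_n}\|_\square\to0$ for $2\le s\le r$. The *max-ent fit to menus of size $r$* maximizes the entropy $H(\nu)$ subject to $c^s_\nu=c^s_{\mu_n}$ for $2\le s\le r$.

**Goal.** Let $S^\nu_k(i)=\nu(\sigma(i)\le k)$ be the top-$k$ score. We call $\nu_n$ *accurate* if
$$\max_k\frac1n\sum_i\big|S_k^{\nu_n}(i)-S_k^{\mu_n}(i)\big|\to0, \tag{1}$$
$$n^{-s}\sum_{[n]^s}\big|c^s_{\nu_n}-c^s_{\mu_n}\big|\to0\quad\text{for every fixed } s. \tag{2}$$

**Remarks.** The fit never sees the attributes. Condition (1) is informative when $k$ is proportional to $n$. Condition (2) covers menus larger than any that were observed.

## 3. MAIN RESULTS

### 3.1 Recovery by Maximum Entropy

**THEOREM 1.** *Let $r=3$ for a Thurstone or latent class model, and $r=5$ for a random coefficient model. If $\nu_n$ matches menus of size $r$ and $H(\nu_n)\ge H(\mu_n)-o(n)$, then $\nu_n$ is accurate. In particular, the max-ent fit to menus of size $r$ is accurate.*

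### 3.2 Is Entropy Needed?

With slightly larger menus the data alone determine the predictions. With triples they need not, so the entropy condition in Theorem 1 cannot be dropped.

**THEOREM 2.**

*(a) With $r$ as in Theorem 1, every sequence that matches menus of size $r+2$ is accurate.*

*(b) For a Thurstone model, every sequence that matches menus of size 4 is accurate.*

*(c) For a Thurstone model with logistic noise, some sequence $\nu_n$ induces exactly the same law as $\mu_n$ on the ranking of every three items, and is not accurate.*

### 3.3 Pairwise Comparisons

We now turn to the fit proposed in [1].

**THEOREM 3.** *Consider a Thurstone model in which $\rho$ has no atoms. Let $\nu_n$ be the max-ent fit to pairwise comparisons.*

*(a) If $f$ is a logistic density, of any location and scale, and $\rho$ is uniform on an interval, then $\nu_n$ is accurate.*

*(b) In every other case, the left side of (1) has positive limit inferior.*

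In case (a), the proof shows that both $\mu_n$ and $\nu_n$ have relative entropy $o(n)$ with respect to a Mallows distribution. Part (b) concerns the values of the scores and makes no claim about their order.

## 4. LEARNING THE MAX-ENT MODEL FROM SAMPLES

Theorem 1 needs only approximate agreement with the data. It therefore applies when each user makes a single choice.

**Algorithm 1** (max-ent from anonymous choices)

1. For each $s=2,\dots,r$, draw $N$ independent uniform tuples from $[n]^s$. Offer each tuple of distinct items to a fresh user.
2. Let $\hat c^s(i_1,\dots,i_s)$ be $n^s/N$ times the number of times this tuple was drawn and $i_1$ was chosen.
3. Return the distribution of largest entropy with $\|c_\nu^s-\hat c^s\|_\square\le\sqrt{rn/N}$ for $2\le s\le r$. If there is none, return any distribution.

**THEOREM 4.** *Let $r$ be as in Theorem 1. If $N/n\to\infty$, then the output of Algorithm 1 is accurate almost surely.*

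For comparison, when $N=O(n)$ a constant fraction of the items is never offered at all.

## 5. PROOFS

### 5.1 Profiles and Entropy

To handle arbitrary sets of items, we allow each item to carry a label from a fixed finite set. The labelling may depend on $n$. We append the label to the attribute; it does not affect utilities. After passing to a subsequence, the labelled attributes have a limiting distribution, still denoted $\rho$.

Fix a countable family $\mathcal A$ of continuous $[0,1]$-valued functions of the labelled attribute. We require that it has dense linear span and contains the constant 1 and the indicators of all sets of labels.

Draw $\sigma\sim\nu_n$ and an independent uniform position $k$. Let $X$ be the labelled attribute of the item in position $k$, and let
$$\Phi_a=\frac1n\sum_{j:\ \sigma(j)\ge k}a(x_j),\qquad a\in\mathcal A .$$
We call $(X,\Phi)$ the *profile* of $\nu_n$. It lies in a compact metric space, so it converges in law along subsequences. We write $(\tilde X,\tilde\Phi)$ for any such limit.

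The profile of $\mu_n$ converges to the *true profile*
$$X\sim\rho,\qquad Y=\langle\omega,X\rangle+Z,\qquad \Phi_a=\int a(x)F(Y-\langle\omega,x\rangle)\,\rho(dx),$$
where $X,\omega,Z$ are independent. Indeed, condition on $\omega$, on the item and on its utility. Then $\Phi_a$ is an average of independent bounded variables, and its mean converges uniformly.

Unless $n$ is explicit, $(X,\Phi)$ now denotes the true profile. Both $t=\Phi_1$ and $\tilde t=\tilde\Phi_1$ are uniform on $[0,1]$. In a Thurstone model, $t$ is a strictly increasing function of $Y$, and
$$\Phi_a=\varphi_a(t),\qquad\text{where }\ \varphi_a(\tau)=\mathsf E[a(X)\mathbb I_{\{t\le\tau\}}]. \tag{3}$$

For the profile of $\nu_n$,
$$\mathsf E[a_1(X)\Phi_{a_2}\cdots\Phi_{a_s}]=n^{-s}\sum_{i_1,\dots,i_s} c^s_{\nu_n}(i_1,\dots,i_s)\prod_l a_l(x_{i_l})+O(1/n).$$
The maximum defining $\|\cdot\|_\square$ is unchanged if sets are replaced by $[0,1]$-valued weights. Hence, if $\nu_n$ matches menus of size $r$, then
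$$\mathsf E[a(\tilde X)\gamma(\tilde\Phi)]=\mathsf E[a(X)\gamma(\Phi)] \tag{4}$$
for every polynomial $\gamma$ of degree at most $r-1$. This holds first for $a\in\mathcal A$, and therefore for every bounded measurable $a$.

**LEMMA 1.** *Suppose that, for every labelling, every limit profile of $\nu_n$ has the law of the true profile. Then $\nu_n$ is accurate.*

PROOF. Take any sets $A_n\subseteq[n]$ and positions $k_n$, and label the items by membership in $A_n$. The quantity $n^{-1}\sum_{i\in A_n}S_{k_n}(i)$ is the probability that $X$ has this label and $\Phi_1\ge1-(k_n-1)/n$. Pass to a subsequence on which $k_n/n$ and the profiles converge. Since $t$ has no atoms, the quantity has the same limit under $\nu_n$ and $\mu_n$. This proves (1).

Let $D=c^s_{\nu_n}-c^s_{\mu_n}$. Labelling by the sets that attain $\|D\|_\square$ shows in the same way that $\|D\|_\square\to0$.

Now split the positions into $B$ nearly equal consecutive blocks. For fixed $\sigma$, the indicator that $i_1$ beats $i_2,\dots,i_s$ equals
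$$\sum_{b=1}^B\mathbb I_{\{i_1\text{ is in block }b\}}\prod_{l\ge2}\mathbb I_{\{i_l\text{ is in a later block}\}},$$
except on an $O(1/B)$ fraction of the tuples. Averaging over $\sigma$ gives, for any $\nu$,
$$n^{-s}\Big|\sum D\,c^s_\nu\Big|\le B\|D\|_\square+O(1/B).$$
Apply this to $\nu_n$ and $\mu_n$ and subtract. Letting $n\to\infty$ and then $B\to\infty$ gives $n^{-s}\sum D^2\to0$, which implies (2). □

Write $\Delta(\nu)=(\log n!-H(\nu))/n$. Let $\bar f_\omega(y)=\int f(y-\langle\omega,x\rangle)\rho(dx)$, and define the mutual information
$$I^*=I(X;\omega,Y)=\mathsf E\,\mathrm{KL}\big(f(\cdot-\langle\omega,X\rangle)\,\big\|\,\bar f_\omega\big).$$
By (N1) and dominated convergence, the divergence on the right is a bounded continuous function of $(\omega,X)$. In particular, $I^*$ is finite. It does not depend on the labels.

**LEMMA 2.**

*(a) $\limsup\Delta(\mu_n)\le I^*$.*

*(b) Along any subsequence on which the profile of $\nu_n$ converges, $I(\tilde X;\tilde\Phi)\le\liminf\Delta(\nu_n)$.*

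PROOF. (a) The quantity $n\Delta(\mu_n)$ is the divergence of $\mu_n$ from the uniform distribution. Utilities drawn i.i.d. from $\bar f_\omega$ produce a uniform ranking. By convexity and data processing,
$$n\Delta(\mu_n)\le\sum_i\mathsf E\,\mathrm{KL}\big(f(\cdot-\langle\omega,x_i\rangle)\,\|\,\bar f_\omega\big)=nI^*+o(n).$$

(b) Partition the labelled attribute space into finitely many cells with $\rho$-null boundaries. Let cell $b$ contain $n_b$ items, and let $\Pi$ be the cell of $X$ in the profile of $\nu_n$.

Reveal $\sigma$ from the top. At each position, reveal first the cell and then the item. The second step has conditional entropy at most the expected logarithm of the number of items remaining in that cell. These logarithms sum to $\sum_b\log n_b!$. Also, $\Phi$ is determined by the items revealed at earlier positions. Hence
$$H(\nu_n)\le nH(\Pi\mid\Phi)+\sum_b\log n_b! .$$
Stirling's formula gives $\Delta(\nu_n)\ge I(\Pi;\Phi)-o(1)$. Mutual information is lower semicontinuous under weak convergence. Pass to the limit, and then refine the partition. □

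### 5.2 Proof of Theorem 1

Set $m=(r-1)/2$, so that $m$ is 1 or 2. For bounded measurable $a$, write $p_a=\mathsf E[a(X)\mid\Phi]$ and $\tilde p_a=\mathsf E[a(\tilde X)\mid\tilde\Phi]$.

**LEMMA 3.** *Each of the following is dense in $L^2(\omega,Y)$:*

*(a) the polynomials of degree at most $m$ in $\Phi$;*

*(b) the polynomials of arbitrary degree in $(p_a)_{a\in\mathcal A}$.*

*In particular, $L^2(\Phi)=L^2(\omega,Y)$ and $I(X;\Phi)=I^*$.*

PROOF. We use the following consequence of (N2). Let $\lambda$ be a finite signed measure on $\mathbb R^j$. If $\int\prod_lF(y_l-u_l)\,\lambda(dy)$ vanishes for $u$ in an open set, then $\lambda=0$. Indeed, this function of $u$ is analytic, so it vanishes everywhere. Differentiating once in each variable and taking Fourier transforms gives $\hat\lambda=0$.

(a) Let $g\in L^2(\omega,Y)$ be orthogonal to these polynomials.

First consider a latent class model with tastes $\omega_1,\dots,\omega_K$. Put $h_k(u)=\mathsf E[g\,\mathbb I_{\{\omega=\omega_k\}}F(Y-u)]$. Orthogonality to every $\Phi_a$, together with continuity, gives
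$$\sum_kh_k(\langle\omega_k,x\rangle)=0\qquad\text{for } x\in\mathcal X.$$
Fix $k$. For each $l\ne k$, differentiate in a direction orthogonal to $\omega_l$ but not to $\omega_k$. This shows that $h_k^{(K-1)}$ vanishes on an interval, so the analytic function $h_k$ is a polynomial. It tends to zero as $u\to+\infty$, so $h_k=0$. Hence $g=0$.

Next consider a random coefficient model. Now
$$\mathsf E[gF(Y-\langle\omega,x\rangle)F(Y-\langle\omega,x'\rangle)]=0\qquad\text{for }x,x'\in\mathcal X .$$
Fix an interior point $x_0$ and put $V=Y-\langle\omega,x_0\rangle$. Take $x=x_0+ue_1$ and $x'=x_0+z+u'e_1$, with $u,u',z$ small. It follows that the image of $g\,d\mathbb P$ under $(V,\,V-\langle\omega,z\rangle)$ is zero. Therefore $\mathsf E[g\,e^{i\alpha V+i\beta\langle\omega,z\rangle}]=0$ for all real $\alpha,\beta$ and all small $z$. The vectors $\beta z$ fill $\mathbb R^d$, so $g=0$.

(b) By (a), the conditional law of $X$ given $\Phi$ is proportional to $f(Y-\langle\omega,x\rangle)\rho(dx)$. We show that this law determines $(\omega,Y)$.

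Suppose that $f(y-\langle\omega,x\rangle)=Cf(y'-\langle\omega',x\rangle)$ on $\mathcal X$. By analyticity, this holds on $\mathbb R^d$. The left side is constant along $\omega^\perp$, so $\omega'$ is parallel to $\omega$. In our families this forces $\omega'=\omega$. Then $f(z)=Cf(z+y'-y)$ for all $z$, and integration gives $C=1$. A density cannot be periodic, so $y=y'$.

A continuous injection on a $\sigma$-compact space has a measurable inverse. Thus the bounded variables $p_a$ generate the same $\sigma$-field as $(\omega,Y)$, up to null sets. Polynomials in them are therefore dense. □

By (4), the map $\gamma(\Phi)\mapsto\gamma(\tilde\Phi)$ preserves $L^2$ norms on polynomials of degree at most $m$. By Lemma 3(a), it extends to a linear isometry $T:L^2(\Phi)\to L^2(\tilde\Phi)$. We have $T1=1$ and $T\Phi_a=\tilde\Phi_a$. By continuity,
$$\mathsf E[a(\tilde X)\,(Tg)(Th)]=\mathsf E[a(X)\,gh] \tag{5}$$
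for all $g,h\in L^2(\Phi)$ and all bounded $a$. The next lemma is the heart of the proof.

**LEMMA 4.** *Suppose that (4) holds up to degree $2m$ and that $I(\tilde X;\tilde\Phi)\le I(X;\Phi)$. Then the two profiles have the same law.*

PROOF. Append an independent uniform variable on $[0,1]$ to both $X$ and $\tilde X$. This preserves (5) and both mutual informations. Note that $X$ and $\tilde X$ have the same law.

*Least squares.* For a measurable set $A$, let $p_A=\mathbb P(X\in A\mid\Phi)$. For disjoint sets $A,B$ and $s>0$, define
$$J_s(A,B)=\min_{g\in L^2(\Phi)}\mathsf E\big[\mathbb I_A(X)(1-g)^2+s\,\mathbb I_B(X)g^2\big]=\mathsf E\,\frac{s\,p_Ap_B}{p_A+sp_B}.$$
A minimizer is $g=p_A/(p_A+sp_B)$, with $0/0=0$. Define $\tilde J_s$ in the same way for the other profile. By (5), the function $Tg$ achieves the value $J_s$ in that problem. Hence
$$\tilde J_s(A,B)\le J_s(A,B). \tag{6}$$

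*Entropy.* Integrating separately over $(0,1)$ and $(1,\infty)$ gives
$$h(A,B):=\mathsf E\Big[p_A\log\frac{p_A+p_B}{p_A}+p_B\log\frac{p_A+p_B}{p_B}\Big]=\int_0^\infty\frac{J_s(A,B)}{\max(s,s^2)}\,ds .$$
So $\tilde h(A,B)\le h(A,B)$ for all disjoint $A,B$.

Fix $A$. Build a finite partition by repeatedly splitting a cell in two, starting with the split $(A,A^c)$. Let $\Pi$ and $\tilde\Pi$ be the cells containing $X$ and $\tilde X$. By the chain rule, $H(\Pi\mid\Phi)$ is the sum of $h$ over the splits. Since $H(\Pi)=H(\tilde\Pi)$,
$$h(A,A^c)-\tilde h(A,A^c)\le I(\tilde\Pi;\tilde\Phi)-I(\Pi;\Phi)\le I(X;\Phi)-I(\Pi;\Phi).$$
The right side tends to zero along partitions that generate the Borel sets, because $I(X;\Phi)$ is finite. Thus (6) is an equality for the pair $(A,A^c)$, for almost every $s$. By continuity, it is an equality for every $s$.

*The equality case.* For $B=A^c$, both quadratic problems have unique minimizers. So $T$ maps one minimizer to the other.

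Given a measurable $a$ with values in $[0,1]$, let $A$ be the event that the appended uniform variable is at most $a(X)$. Then $p_A=p_a$, and
$$T\Big[\frac{p_a}{p_a+s(1-p_a)}\Big]=\frac{\tilde p_a}{\tilde p_a+s(1-\tilde p_a)}\qquad\text{for all }s>0 .$$
Expanding in powers of $1-s$ gives $T[p_a(1-p_a)^j]=\tilde p_a(1-\tilde p_a)^j$ for all $j$. Hence $T(p_a^j)=\tilde p_a^{\,j}$.

Apply this to $a=\sum_l\theta_la_l$ with small $\theta_l\ge0$, and compare coefficients. It follows that $T$ maps every polynomial in $p=(p_a)_{a\in\mathcal A}$ to the same polynomial in $\tilde p$. Since $T$ preserves expectations and all these variables are bounded, $p$ and $\tilde p$ have the same law.

By Lemma 3(b), each $\Phi_a$ is an $L^2$ limit of polynomials in $p$. Applying $T$ shows that $\tilde\Phi_a$ is the limit of the same polynomials in $\tilde p$. So $(p,\Phi)$ and $(\tilde p,\tilde\Phi)$ have the same law.

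Finally, $\mathsf E[a(X)\gamma(\Phi)]=\mathsf E[p_a\gamma(\Phi)]$. Thus (4) holds in every degree, and the profiles have the same law. □

Under the hypotheses of Theorem 1, Lemmas 2 and 3 give $I(\tilde X;\tilde\Phi)\le I^*=I(X;\Phi)$ for every limit profile. Lemmas 4 and 1 complete the proof. □

### 5.3 Proof of Theorem 2

For (a) and (b), it suffices to show that $T\gamma(\Phi)=\gamma(\tilde\Phi)$ for every polynomial $\gamma$. Then (5) with $h=1$ gives (4) in every degree, and Lemma 1 applies.

(a) Now (4) holds up to degree $2m+2$. For polynomials $\gamma,\eta$ of degree at most $m$,
$$\|\tilde\Phi_a\gamma(\tilde\Phi)-\eta(\tilde\Phi)\|_2=\|\Phi_a\gamma(\Phi)-\eta(\Phi)\|_2 .$$
Let $\eta(\Phi)$ converge to $\Phi_a\gamma(\Phi)$, which is possible by Lemma 3(a). This gives $T(\Phi_a\gamma(\Phi))=\tilde\Phi_a\gamma(\tilde\Phi)$. By density, $T(\Phi_ag)=\tilde\Phi_aTg$ for all $g\in L^2(\Phi)$. The claim follows by induction on the degree.

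(b) Here $m=1$ and (4) holds up to degree 3. By density, $\mathsf E[\tilde t\,(Tg)(Th)]=\mathsf E[tgh]$ for all $g,h\in L^2(\Phi)$.

Suppose that $Tt^j=\tilde t^{\,j}$, as is true for $j=0$. Then
$$\mathsf E\big[\tilde t^{\,j+1}\,Tt^{j+1}\big]=\mathsf E\,t^{2j+2}.$$
Both $\tilde t^{\,j+1}$ and $Tt^{j+1}$ have this squared norm,  since $\tilde t$ is uniform and $T$ is an isometry. So they are equal.

Consequently $T\eta(t)=\eta(\tilde t)$ for every continuous $\eta$. By (3), $\tilde\Phi_a=\varphi_a(\tilde t)$, and the claim follows.

(c) Rescale so that $f$ is standard logistic. Then $\log f$ is 1-Lipschitz. For $\epsilon\in\{-1,\tfrac12,2\}$, the function
$$f_\epsilon(z)=(1-\epsilon)f(z)+\epsilon f(z-\tfrac12)$$
is a positive density, because $e^{1/2}<2$. Let each user draw $\epsilon$ with respective probabilities $\frac1{18},\frac89,\frac1{18}$, and then use i.i.d. noise with density $f_\epsilon$. Call the resulting law $\nu_n$.

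These probabilities give $\mathsf E[\epsilon(1-\epsilon)^2]=\mathsf E[\epsilon^2(1-\epsilon)]=0$. Expand the joint density of three noise variables and average over $\epsilon$. Only the terms that shift none or all three of the variables survive. A common shift does not change a ranking. So every triple is ranked as under $\mu_n$.

Suppose that $\nu_n$ satisfies (2). Then (4) holds in every degree, so $\tilde\Phi_a=\varphi_a(\tilde t)$ almost surely. This holds in particular in the component $\epsilon=\frac12$, which is itself a Thurstone model. By (3), that component has the true profile.

Comparing the moments $\mathsf E[a(X)\Phi_b]$ shows that the two distribution functions of $Z_1-Z_2$ agree on $\mathcal X-\mathcal X$. They are analytic, so they agree everywhere. This is impossible, because $f_{1/2}$ has larger variance than $f$. □

### 5.4 Proof of Theorem 3(b)

Suppose that (1) holds along a subsequence. We show that $f$ is logistic and $\rho$ is uniform. No labels are used here. Translate the skills so that $\rho$ has mean zero, and write
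$$f_u(y)=f(y-u),\qquad \bar f=\int f_u\,\rho(du),\qquad r_u=\log(f_u/\bar f).$$

**Step 1: perturbations that preserve all comparisons.** By (1), a limit $(\tilde X,\tilde t)$ has the law of $(X,t)$. Lemma 2(b) then gives $\liminf\Delta(\nu_n)\ge I(X;t)=I^*$ along a further subsequence.

Let $h$ be smooth and compactly supported, and put $b(u)=\int hf_u$. For small $|\epsilon|$, the functions
$$f_u^\epsilon=f_u+\epsilon\,b(u)h',\qquad u\in\mathcal X,$$
are positive densities. Their distribution functions are $F_u+\epsilon b(u)h$. Moreover,
$$\int f_u^\epsilon F_v^\epsilon=\int f_uF_v+\epsilon b(v)\int hf_u+\epsilon b(u)\int h'F_v+\epsilon^2b(u)b(v)\int hh'=\int f_uF_v .$$
So independent utilities with densities $f^\epsilon_{x_i}$ reproduce every comparison probability exactly.

Since $\nu_n$ maximizes entropy, the proof of Lemma 2(a) gives
$$\limsup\Delta(\nu_n)\le I(\epsilon):=\int\mathrm{KL}\Big(f_u^\epsilon\,\Big\|\int f_v^\epsilon\,\rho(dv)\Big)\rho(du).$$
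Thus $I(\epsilon)\ge I^*=I(0)$ for both signs of $\epsilon$. Therefore
$$0=I'(0)=\int\langle h,f_u\rangle\langle h',r_u\rangle\,\rho(du).$$
By polarization, for all smooth compactly supported $g$ and $h$,
$$\int\big[\langle g,f_u\rangle\langle h',r_u\rangle+\langle h,f_u\rangle\langle g',r_u\rangle\big]\rho(du)=0 . \tag{7}$$

**Step 2: growth of $\log f$.** In (7), let $g$ approach the indicator of $[0,1]$, and let $h$ approach the indicator of the interval between $0$ and $y$. It follows that
$$\int\big(F(1-u)-F(-u)\big)\,r_u(y)\,\rho(du)$$
is bounded in $y$. The weight in this integral is bounded above and away from zero. Also, $\int r_u^+(y)\,\rho(du)\le\int e^{r_u(y)}\rho(du)=1$. Hence
$$\sup_y\int|r_u(y)|\,\rho(du)<\infty . \tag{8}$$

Choose $u_1<u_2$ such that $(-\infty,u_1]$ and $[u_2,\infty)$ both have positive mass. By (8), the conditional averages of $|\log f(y-u)|$ over these two sets differ by a bounded amount. Put $\Psi(R)=\int_0^R|\log f|$ and integrate over $0\le y\le R$. This gives
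$$\Psi(R-u_1)\le\Psi(R-u_2)+O(1+R).$$
So $\Psi(R)=O(R^2)$, and the same argument works at $-\infty$. Thus $\log f$ is a tempered distribution. By (8), so is $\log\bar f$.

**Step 3: a functional equation.** Let $\ell=(\log f)'$ and $L=(\log\bar f)'$. Equation (7) says that
$$\int\big[f(y-u)\ell(z-u)+\ell(y-u)f(z-u)\big]\rho(du)=\bar f(y)L(z)+L(y)\bar f(z).$$
Its Fourier transform is the following identity of distributions:
$$\hat\rho(\xi+\eta)\big[\hat f(\xi)\hat\ell(\eta)+\hat\ell(\xi)\hat f(\eta)\big]=\hat\rho(\xi)\hat f(\xi)\hat L(\eta)+\hat L(\xi)\hat\rho(\eta)\hat f(\eta). \tag{9}$$
Pair it in $\eta$ with a smooth compactly supported function $\theta$. We obtain
$$U_\theta\,\hat\ell-U_\theta(0)\,\hat L=V_\theta\,\hat f, \tag{10}$$
where
$$U_\theta(\xi)=\int\hat\rho(\xi+\eta)\hat f(\eta)\theta(\eta)\,d\eta,\qquad V_\theta(\xi)=\hat\rho(\xi)\langle\hat L,\theta\rangle-\langle\hat\ell,\hat\rho(\xi+\cdot)\theta\rangle .$$
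Both functions are entire, because $\rho$ has compact support.

Since $\rho$ has no atoms, $\hat\rho(\xi+\cdot)$ is not a multiple of $\hat\rho$ for any real $\xi\ne0$. Neither is $\hat\rho'$. So we can choose $\theta$ with $U_\theta(0)=0$ and with $U_\theta(\xi)/\xi$ nonzero at any prescribed real point, including zero.

By (10), the meromorphic function $\Gamma=\xi V_\theta/U_\theta$ is the same for all these choices. Hence it has no real pole, and
$$\xi\,\hat\ell=\Gamma\hat f\qquad\text{on }\mathbb R. \tag{11}$$
Choosing $\theta$ with $U_\theta(0)\ne0$ shows that $\hat L/\hat f$ also agrees with a meromorphic function away from the origin.

Divide (9) by $\hat f(\xi)\hat f(\eta)$ for $\xi,\eta>0$, and continue analytically to the imaginary axis. With $M(x)=\int e^{xu}\rho(du)$, we get
$$M(x+y)\big(\alpha(x)+\alpha(y)\big)=M(x)\beta(y)+M(y)\beta(x). \tag{12}$$
Here $\alpha(x)=\Gamma(-ix)/(-ix)$ and $\beta$ are meromorphic, with at most simple poles at zero.

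**Step 4: solving the equation.** Let $\kappa$ be the residue of $\alpha$ at zero. Recall that $M(0)=1$ and $M'(0)=0$. Comparing constant terms in $y$ in (12) gives $\beta=\alpha M+\kappa M'+C_0M$ for a constant $C_0$. Substituting this back,
$$\big(M(x+y)-M(x)M(y)\big)\big(\alpha(x)+\alpha(y)\big)=\kappa\big(M'(x)M(y)+M(x)M'(y)\big)+2C_0M(x)M(y).$$
Letting $y\to0$ gives $C_0=0$.

If $\kappa=0$, then $\alpha=0$, since $\rho$ is not a point mass. In that case (11) makes $\log f$ affine, which is impossible. So we may replace $\alpha$ by $\alpha/\kappa$ and obtain
$$\Big(\frac{M(x+y)}{M(x)M(y)}-1\Big)\big(\alpha(x)+\alpha(y)\big)=\frac{M'(x)}{M(x)}+\frac{M'(y)}{M(y)} . \tag{13}$$

Let $u_-<0<u_+$ be the extreme points of $\mathcal X$. As $x\to+\infty$, we have $M(x+y)/M(x)\to e^{u_+y}$ and $M'(x)/M(x)\to u_+$. By (13), $\alpha(x)$ has a finite limit $\alpha_+$, and
$$\Big(\frac{e^{u_+y}}{M(y)}-1\Big)\big(\alpha_++\alpha(y)\big)=u_++\frac{M'(y)}{M(y)} .$$
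Now let $y\to+\infty$. The first factor diverges, because $u_+$ is not an atom. The right side stays bounded, so $\alpha_+=0$.

The same argument applies at $-\infty$. Thus $\alpha$ tends to zero at both ends of the real line, and for both signs,
$$\alpha(y)\big(e^{u_\pm y}-M(y)\big)=u_\pm M(y)+M'(y). \tag{14}$$
Subtracting the two equations gives
$$M(y)=\alpha(y)\,\frac{e^{u_+y}-e^{u_-y}}{u_+-u_-}. \tag{15}$$

Insert (15) into (14). The result is $\alpha'=-S\alpha-\alpha^2$, where $S=u_++u_-$. The solution with a pole at zero is $S/(e^{Sy}-1)$ if $S\ne0$, and $1/y$ if $S=0$. Only the second tends to zero at both ends. So $\alpha(y)=1/y$, and (15) is the moment generating function of the uniform distribution on $[u_-,u_+]$.

It also follows that $\Gamma$ is constant. By (11), $(\log f)''=-Cf$ for a real constant $C$. We have $C>0$, since a density on $\mathbb R$ cannot be log-convex. Solving this differential equation from a maximum point $z_0$ of $f$ gives
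$$f(z)=\frac{2q^2}{C}\,\operatorname{sech}^2\big(q(z-z_0)\big)$$
for some $q>0$. This is a logistic density. □

### 5.5 Proof of Theorem 3(a)

Normalize so that $F(z)=1/(1+e^{-z})$ and $\rho$ is uniform on $[0,b]$. Order the items by skill, breaking ties arbitrarily. Let $\mathrm{con}(\sigma)$ count the pairs on which $\sigma$ agrees with this order. Define the Mallows distribution
$$Q_n(\sigma)=\frac{e^{b\,\mathrm{con}(\sigma)/n}}{n!\,\mathcal Z_n},\qquad \mathcal Z_n=\prod_{j=1}^n\frac1j\sum_{l=0}^{j-1}e^{bl/n}.$$

**Step 1: both distributions are close to $Q_n$.** In this step $X$ is unlabelled. Riemann sums give
$$\frac1n\log\mathcal Z_n\to\mathsf E\log\frac{e^X-1}{X}.$$
The distributions $\mu_n$ and $\nu_n$ have the same comparisons. Under either one,
$$\frac b{n^2}\,\mathsf E\,\mathrm{con}(\sigma)\to\mathsf EW,\qquad\text{where }\ W=\int_0^XF(Y-v)\,dv=\log\frac{1+e^Y}{1+e^{Y-X}} .$$
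Direct substitution shows that
$$\frac{f(Y-X)}{\bar f(Y)}=\frac{b\,R\,e^{W}}{e^X-1},\qquad\text{where }\ R=\frac{F(Y)-F(Y-X)}{F(Y)-F(Y-b)} .$$
Here $R$ is the conditional distribution function of $X$ given $Y$, evaluated at $X$. So $R$ is uniform on $[0,1]$, as is $X/b$. Taking expected logarithms gives
$$I^*=\mathsf EW-\mathsf E\log\frac{e^X-1}{X}.$$
We also have $\Delta(\nu_n)\le\Delta(\mu_n)\le I^*+o(1)$. Therefore, for both $\nu=\mu_n$ and $\nu=\nu_n$,
$$\mathrm{KL}(\nu\|Q_n)=n\Delta(\nu)-\frac bn\,\mathsf E_\nu\mathrm{con}(\sigma)+\log\mathcal Z_n=o(n).$$

**Step 2: skills and positions have the right joint law.** The distribution $Q_n$ can be generated from the top by independent choices. At each position, select the $l$-th best remaining item with probability proportional to $e^{-bl/n}$.

Let $G$ be the number of the $j$ best items that lie in the first $k$ positions. When $v$ of those items remain, the choice $l$ changes $v$ to $v-\mathbb I_{\{l\le v\}}$. This map is 1-Lipschitz in $v$. So changing one choice changes $G$ by at most one.

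The bounded differences inequality gives $\log\mathsf E_{Q_n}e^{\theta(G-\mathsf E_{Q_n}G)}\le n\theta^2/8$. The variational formula for relative entropy then gives
$$|\mathsf E_\nu G-\mathsf E_{Q_n}G|\le\sqrt{n\,\mathrm{KL}(\nu\|Q_n)/2}=o(n),$$
uniformly in $j$ and $k$. Hence, in every limit profile of $\nu_n$, the skill and $\tilde t$ have the true joint law.

**Step 3: the whole profile is right.** Take any labelling, and let $\tilde u$ be the skill component of $\tilde X$. By Lemma 2 and Step 2,
$$I^*\ge I(\tilde X;\tilde\Phi)\ge I(\tilde X;\tilde t)\ge I(\tilde u;\tilde t)=I^* .$$
Equality holds throughout. So the label is independent of $\tilde t$ given the skill, and therefore $(\tilde X,\tilde t)$ has the law of $(X,t)$. Also, $\tilde X$ is independent of $\tilde\Phi$ given $\tilde t$. By (3),
$$\mathsf E[a(\tilde X)\mid\tilde\Phi]=\varphi_a'(\tilde t),$$
where $\varphi_a'$ is bounded and continuous on $(0,1)$.

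Read a finite ranking from the bottom. The point $(\Phi_1,\Phi_a)$ starts at $(0,0)$ and moves in steps $(1/n,a(x_i)/n)$ until $\Phi_1=1$. The function $(\tau,z)\mapsto(1-\tau)(z-\varphi_a(\tau))^2$ vanishes at both ends of this path. Sum its increments along the path, take expectations, and let $n\to\infty$. We obtain
$$\mathsf E\big(\tilde\Phi_a-\varphi_a(\tilde t)\big)^2=2\,\mathsf E\big[(1-\tilde t)\big(\tilde\Phi_a-\varphi_a(\tilde t)\big)\big(a(\tilde X)-\varphi_a'(\tilde t)\big)\big]=0 .$$
Thus the limit profile has the true law, and Lemma 1 applies. □

### 5.6 Proof of Theorem 4

For fixed sets $A_1,\dots,A_s$, the quantity $n^{-s}\sum_{A_1\times\dots\times A_s}\hat c^s$ is an average of $N$ independent indicators. Its mean is the corresponding quantity for $c^s_{\mu_n}$. By Hoeffding's inequality and a union bound, $\mu_n$ violates the constraints of Algorithm 1 with probability at most
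$$2r\,2^{rn}e^{-2rn}.$$
This is summable in $n$. So, almost surely, $\mu_n$ is feasible for all large $n$.

The output then has entropy at least $H(\mu_n)$. Its choice probabilities on menus of size at most $r$ are within $2\sqrt{rn/N}$ of the true ones in $\|\cdot\|_\square$. Theorem 1 applies. □

## 6. CONCLUSION

Under the assumptions of Section 2, the max-ent approach of Ammar and Shah becomes a consistent method for Thurstone and latent class populations once users choose among three items. With pairs and atomless skills, it is consistent for a Thurstone model only in the Mallows case.

Our guarantees are asymptotic and concern average errors. They do not cover the mode or the scores for fixed $k$. A convergence rate would require a quantitative form of Lemma 3, and Algorithm 1 as stated optimizes over $n!$ variables. It also remains open whether triples suffice for random coefficient models.

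## 7. REFERENCES

[1] A. Ammar and D. Shah. Efficient rank aggregation using partial data. *ACM SIGMETRICS*, 2012.

[2] B. Babington Smith. Discussion of Professor Ross's paper. *J. Royal Statistical Society B*, 12, 1950.

[3] Y. Cherapanamjeri, C. Daskalakis, G. Farina, and S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. *ICLR*, 2026.

[4] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

[5] F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[6] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119, 1996.

[7] V. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 59, 2013.

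[8] J. Fox, K. Kim, S. Ryan, and P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 166, 2012.

[9] R. Glebov, A. Grzesik, T. Klimošová, and D. Král'. Finitely forcible graphons and permutons. *J. Combinatorial Theory B*, 110, 2015.

[10] S. Jagabathula and D. Shah. Inferring rankings using constrained sensing. *IEEE Trans. Information Theory*, 57, 2011.

[11] R. Kenyon, D. Král', C. Radin, and P. Winkler. Permutations with fixed pattern densities. *Random Structures & Algorithms*, 56, 2020.

[12] H. Kosaki. Relative entropy of states: a variational expression. *J. Operator Theory*, 16, 1986.

[13] C. L. Mallows. Non-null ranking models I. *Biometrika*, 44, 1957.

[14] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Communications in Mathematical Physics*, 105, 1986.

[15] S. Starr. Thermodynamic limit for the Mallows model on $S_n$. *J. Mathematical Physics*, 50, 2009.

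[16] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Mathematical Psychology*, 15, 1977.

[17] X. Zhang, X. Zhang, P.-L. Loh, and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.
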